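# Tight worst-case rates for subgradient steps in mixed-norm regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The trust-region method TRIP of Kim, Sra and Dhillon safeguards its proximal iterations by steps along the minimum-norm subgradient. We determine the best rate that subgradient steps can give for a smooth convex loss with an $\ell_1$, $\ell_{1,2}$ or $\ell_{1,\infty}$ regularizer. For $\ell_1$ and $\ell_{1,2}$, the worst-case error after $K$ steps is $\Theta(K^{-2/3})$. The textbook rate $K^{-1/2}$ can therefore be beaten without any proximity operator, while the rate $K^{-1}$ stated for TRIP is out of reach of its safeguard. For $\ell_{1,\infty}$ with groups of size $n\le K$, the error is $\Theta(\min\{n^{1/3}K^{-2/3},K^{-1/2}\})$. The upper bounds use step-sizes fixed in advance from $K$ and the problem constants. The lower bounds use instances with $O(K)$ groups and a logistic loss, plus a linear term when $n>1$. They hold for all nonnegative step-sizes, even those chosen with full knowledge of the instance. For the least-squares lasso, we prove the $K^{-2/3}$ lower bound for step-sizes that do not exceed the inverse smoothness constant and shrink by at most a fixed factor per iteration.

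## 1. Introduction

We study how quickly subgradient steps can solve the mixed-norm problem

$$\min_w\quad \Phi(w)=L(w)+R(w),\qquad R(w)=\lambda\sum_{i=1}^m\|w_i\|_q,\quad q\in\{2,\infty\}. \tag{1.1}$$

The $w_i$ are disjoint groups of at most $n$ variables, and $w$ may also contain an unpenalized bias. The loss $L$ is convex with an $M$-Lipschitz gradient. We assume that $\lambda\sqrt m\le G$, so that $R$ is $G$-Lipschitz, and that some minimizer $w^*$ satisfies $\|w^0-w^*\|\le D$. Unlabelled norms are Euclidean, and $\Phi^*=\Phi(w^*)$. A *run* is any sequence

$$w^{k+1}=w^k-t_k\bigl(\nabla L(w^k)+s^k\bigr),\qquad s^k\in\partial R(w^k),\quad t_k\ge0. \tag{1.2}$$

Our question comes from TRIP [12], a method applied to group lasso, group logistic regression and multi-task lasso. When its proximal iterations stop descending, TRIP takes a step (1.2) along the minimum-norm subgradient. Its stated complexity of $O(1/\epsilon)$ is argued from the acceptance test on these steps. The standard guarantee for (1.2), on the other hand, is $O(1/\epsilon^2)$. For $\ell_1$ and $\ell_{1,2}$ regularizers, we show that the true complexity of such steps is $\Theta(1/\epsilon^{3/2})$.

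More precisely, put

$$\mathcal E_n(K)=\min\left\{\left(\frac{nMG^2D^4}{K^2}\right)^{1/3},\ \frac{GD}{\sqrt K}\right\}. \tag{1.3}$$

Once $K$ exceeds an explicit threshold, the optimal worst-case error of the best iterate is of order $\mathcal E_n(K)$ for $q=\infty$. For $q=2$ it is of order $\mathcal E_1(K)$, whatever the group size (Corollary 4.4).

In summary, subgradient steps on (1.1) are (i) *faster than the generic analysis predicts*, because they implicitly perform inexact proximal steps; (ii) *limited under every step-size rule*, because oscillation around zero biases the remaining variables; and (iii) *sensitive to the norm*, because large $\ell_\infty$ groups restore the rate $K^{-1/2}$ while large $\ell_2$ groups cost nothing.

## 2. Related Work & Background

The rate $GD/\sqrt K$ is optimal for general Lipschitz convex functions [13], and $K^{-1/2}$ is the rate usually quoted for (1.2) in sparse regression [4]. Zamani and Glineur [18] attain it at the last iterate. Under quadratic growth, restarting reduces the complexity to $O(\epsilon^{-1}\log\epsilon^{-1})$ [16], and the logarithm can be removed [11]. To our knowledge, these generic bounds were the best available for (1.2) on (1.1). For fixed group size, we improve the exponents of $1/\epsilon$ from $2$ to $3/2$ and from $1$ to $1/2$, respectively.

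Faster methods treat the points of non-differentiability specially. Proximal gradient methods have rate $K^{-1}$, or $K^{-2}$ with momentum [5]. Closest to our setting, Scagliotti and Colli Franzone [14] use minimum-norm subgradients on $\ell_1$ problems, but reset coordinates that change sign. The trust-region method of Chen, Milzarek and Wen [6] truncates small coordinates. Our results quantify the cost of omitting such operations.

On the negative side, steepest descent can fail on nonsmooth convex functions with exact line search [15], Armijo–Wolfe line search [3], or trust-region Cauchy steps [2]. These examples concern particular step-size rules. Theorem 4.3 concerns all rules at once, on a class where the generic lower bound of [13] no longer holds.

Our proofs borrow several ideas:

- Soft-thresholded auxiliary sequences appear in linearized Bregman iterations [17], and shadow sequences appear in the local analysis of subgradient methods [7].
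- We treat a gradient at a nearby point as an inexact gradient, as in [8], and use the moving comparison points of [18].
- Our dead zones are related to invariant regions for error diffusion [1]. The one for $\ell_\infty$ adapts the cup-game invariant of Dietz and Sleator [9].
- Bias caused by fluctuations also produces a $2/3$ exponent in lower bounds for local SGD [10], where the fluctuations are random and the step-size is constant.

### 2.1. The Monotonic Phase of TRIP

TRIP has a *null* phase of proximal steps and a *monotonic* phase. The latter projects a multiple of the negative minimum-norm subgradient onto the trust region, and then applies a ratio test. With a Euclidean trust region, this is a step (1.2), with $t_k=0$ upon rejection. Theorem 4.3 therefore covers the monotonic phase under any rule for the radius and the scalar curvature estimate. We make no claim about trajectories that also contain proximal steps.

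## 3. The Upper Bound

A coordinate that belongs at zero oscillates under (1.2), with amplitude proportional to $t_k$. The usual analysis pays for this amplitude linearly. We remove the oscillation from the iterates and pay only for its effect on $\nabla L$, which costs $O(t_k^2)$.

### 3.1. Dead zones

Write $R(w)=\max_{c\in C}\langle c,w\rangle$ with $C=\partial R(0)$, and let $\mathrm P_Z$ denote Euclidean projection onto $Z$.

**Definition 3.1** (Dead zone)**.** A compact convex set $Z$ is a *dead zone* for $R$ if

$$\mathrm P_Z(w)-s+C\subseteq Z\qquad\text{for all } w \text{ and all } s\in\partial R(w). \tag{3.1}$$

It has *radius* $\rho$ if $\|z\|\le\rho$ for all $z\in Z$.

**Proposition 3.2.** *The regularizer in (1.1) has a dead zone of radius*

*(1) $\rho=2G$ if $q=2$;*

*(2) $\rho=\sqrt{5n}\,G$ if $q=\infty$.*

Dead zones scale with $\lambda$ and combine across groups by Cartesian products, with $\{0\}$ for the bias. It thus suffices to treat one group with $\lambda=1$.

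*Proof: 3.2(1).* Let $Z$ be the ball of radius $2$. If $w\ne0$, then $s=w/\|w\|$ and $\mathrm P_Z(w)=\min\{\|w\|,2\}s$. If $w=0$, then $\mathrm P_Z(w)=0$. In both cases $\|\mathrm P_Z(w)-s\|\le1$, which gives (3.1).

*Proof: 3.2(2).* Let $T_j(p)$ be the sum of the $j$ largest magnitudes in $p\in\mathbb R^n$, and set

$$H_j=\sum_{l=j}^n\frac1l,\qquad c_j=j(1+H_j),\qquad Z=\{p: T_j(p)\le c_j,\ 1\le j\le n\}.$$

The $j$th largest magnitude in $p\in Z$ is at most $1+H_j$. We have $\sum_jH_j=n$ and $\sum_jH_j^2=\sum_{l,l'}1/\max\{l,l'\}\le2n$. Hence $\|p\|^2\le5n$.

Each $T_j$ is a norm and is at most $1$ on $C$, the unit $\ell_1$ ball. So it suffices to show that $T_j(p-s)\le c_j-1$ for $p=\mathrm P_Z(w)$. By convexity and symmetry, we may assume that $s=e_1$ and $w_1=\|w\|_\infty$.

We claim that $p_1=\|p\|_\infty$. Let $v$ be $e_1$ or $e_1\pm e_l$ with $l>1$. Then $\langle v,w\rangle\ge0$, and reflection in $v^\perp$ preserves $Z$. If $\langle v,p\rangle<0$, the reflection of $p$ would be a different point of $Z$ at least as close to $w$. This is impossible, and the claim follows.

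If $p_1<1$, all entries of $p-e_1$ have magnitude at most $1$, so $T_j(p-e_1)\le j\le c_j-1$. Suppose $p_1\ge1$, and consider any $j$ indices. If they include $1$, the corresponding magnitudes of $p-e_1$ sum to at most $c_j-1$. Otherwise, since $p_1$ is the largest magnitude in $p$, they sum to at most $\frac j{j+1}c_{j+1}=c_j-1$. □

### 3.2. The shadow sequence

Fix a dead zone $Z$ of radius $\rho$. Its support function $N(u)=\max_{z\in Z}\langle z,u\rangle$ is $\rho$-Lipschitz. Consider a run with

$$\frac1{2M}\ge t_0\ge t_1\ge\dots\ge t_{K-1}>0,\qquad t_K:=0. \tag{3.2}$$

For $k<K$ let $p^k=\mathrm P_Z(w^k/t_k)$, and let $p^K$ maximize $\langle\cdot,w^K\rangle$ over $Z$. Define the *shadow* $y^k=w^k-t_kp^k$. For the $\ell_1$ norm, this is $w^k$ soft-thresholded at level $2\lambda t_k$. The shadow is never computed, and $y^K=w^K$.

Optimality of the projection gives $\langle p^k,y^k\rangle=N(y^k)$. Since $\partial R(w^k/t_k)=\partial R(w^k)$, condition (3.1) gives

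$$\langle p^k-s^k,v\rangle\le N(v)-R(v)\qquad\text{for all } v \text{ and } k<K. \tag{3.3}$$

We measure the distance to a point $u$ by

$$V_k(u)=\tfrac12\|y^k-u\|^2+t_k\bigl(N(u)-\langle p^k,u\rangle\bigr).$$

The second term is convex in $u$ and vanishes at $u=y^k$.

**Lemma 3.3.** *For every $k<K$ and every $u$,*

$$t_k\bigl(\Phi(y^{k+1})-\Phi(u)\bigr)\le V_k(u)-V_{k+1}(u)+M\rho^2t_k^3+\rho(t_k-t_{k+1})\|y^{k+1}-u\|.$$

*Proof.* Drop the index $k$, mark the index $k+1$ by a prime, and put $a=\nabla L(w)$. Then (1.2) reads

$$y'-y=-ta+t(p-s)-t'p'.$$

Take the inner product with $y'-u$. Using (3.3) with $v=y'$, together with $\langle s,u\rangle\le R(u)$ and $\langle p',y'\rangle=N(y')$, we get

$$\langle y'-y,y'-u\rangle\le-t\bigl[\langle a,y'-u\rangle+R(y')-R(u)\bigr]+(t-t')N(y')-t\langle p,u\rangle+t'\langle p',u\rangle.$$

The left side equals $\frac12(\|y'-u\|^2-\|y-u\|^2+\|y'-y\|^2)$. Therefore

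$$t\bigl[\langle a,y'-u\rangle+R(y')-R(u)\bigr]\le V(u)-V'(u)-\tfrac12\|y'-y\|^2+(t-t')\bigl(N(y')-N(u)\bigr).$$

Convexity and smoothness of $L$, with $\|y-w\|\le\rho t$, give

$$L(y')-L(u)\le\langle a,y'-u\rangle+\tfrac M2\|y'-w\|^2\le\langle a,y'-u\rangle+M\|y'-y\|^2+M\rho^2t^2.$$

Combine the last two displays, using $tM\le\frac12$ and the Lipschitz bound on $N$. □

### 3.3. Convergence Analysis

**Theorem 3.4** (Convergence rate)**.** *Let $R$ have a dead zone of radius $\rho$, and put $S_k=\sum_{l=k}^{K-1}t_l$. Every run satisfying (3.2) obeys*

$$\Phi(w^K)-\Phi^*\le\frac{(D+\rho t_0)^2}{2S_0}+M\rho^2\sum_{k<K}\frac{t_k^3}{S_k}+\frac{\rho^2}2\sum_{k<K}\frac{(t_k-t_{k+1})^2}{t_k}. \tag{3.4}$$

*In particular, the step-sizes*

$$t_k=t\,\frac{(K-k)(K-k+1)}{K(K+1)},\qquad t=\min\left\{\frac1{2M},\ \frac D\rho,\ \left(\frac{D^2}{M\rho^2K}\right)^{1/3}\right\} \tag{3.5}$$

*give, for every choice of subgradients,*

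$$\Phi(w^K)-\Phi^*\le10\max\left\{\frac{2MD^2}K,\ \frac{\rho D}K,\ \left(\frac{M\rho^2D^4}{K^2}\right)^{1/3}\right\}. \tag{3.6}$$

*Proof.* Let $\theta_k=1-t_k/S_k$, and define $u^0=w^*$ and $u^{k+1}=\theta_ku^k+(1-\theta_k)y^{k+1}$. Since $\theta_{K-1}=0$, we have $u^K=w^K$. Put $d_k=\|y^{k+1}-u^k\|$. The form of $V_{k+1}$ gives

$$V_{k+1}(u^{k+1})\le\theta_k\Bigl(V_{k+1}(u^k)-\tfrac12(1-\theta_k)d_k^2\Bigr).$$

Set $E_k=V_k(u^k)/S_k$ for $k<K$, and $E_K=0$. For $k<K-1$, division by $S_{k+1}=\theta_kS_k$ yields

$$E_{k+1}\le\frac{V_{k+1}(u^k)}{S_k}-\frac{t_kd_k^2}{2S_k^2}.$$

This also holds for $k=K-1$, where both sides vanish. Convexity of $\Phi$ and Lemma 3.3 now give

$$\begin{aligned}
\Phi(u^{k+1})-\Phi(u^k)&\le\frac{t_k}{S_k}\bigl(\Phi(y^{k+1})-\Phi(u^k)\bigr)\\
&\le E_k-E_{k+1}+\frac{M\rho^2t_k^3}{S_k}+\rho(t_k-t_{k+1})\frac{d_k}{S_k}-\frac{t_k}2\Bigl(\frac{d_k}{S_k}\Bigr)^2.
\end{aligned}$$

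The last two terms total at most $\rho^2(t_k-t_{k+1})^2/(2t_k)$. Summing over $k$ proves (3.4), because

$$V_0(w^*)=\tfrac12\|w^0-w^*\|^2-\tfrac12\|w^0-y^0\|^2+t_0\bigl(N(w^*)-N(y^0)\bigr)\le\tfrac12(D+\rho t_0)^2.$$

Here we used $N(w^*)-N(y^0)\le\rho(D+\|w^0-y^0\|)$.

For (3.5) we have $S_k=t_k(K-k+2)/3$. The two sums in (3.4) are then at most $3t^2/2$ and $4t/K$. Since $\rho t\le D$ and $M\rho^2t^3\le D^2/K$, the right side of (3.4) is at most $(6+\frac32+2)D^2/(tK)$. This proves (3.6). □

**Corollary 3.5** (Quadratic growth)**.** *Suppose that $\Phi(w^0)-\Phi^*\le\epsilon_0$, and that $\Phi(w)-\Phi^*\ge\frac\mu2\operatorname{dist}(w,\operatorname{argmin}\Phi)^2$ whenever $\Phi(w)-\Phi^*\le\epsilon_0$, where $0<\mu\le M$. With these constants known, restarting (3.5) reaches error $\epsilon\le\epsilon_0/2$ in*

$$O\left(\frac M\mu\log\frac{\epsilon_0}\epsilon+\frac{\rho\sqrt M}{\mu\sqrt\epsilon}\right)\quad\text{steps.}$$

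*Proof.* At a point with error at most $\delta\le\epsilon_0$, take $D^2=2\delta/\mu$. By (3.6), the error falls to $\delta/2$ within $O(M/\mu+\rho\sqrt M/(\mu\sqrt\delta))$ steps. Sum over $\delta=\epsilon_0,\epsilon_0/2,\dots$ □

## 4. Lower Bounds

A well-chosen step can place a group exactly at zero, where the minimum-norm subgradient may keep it. We first show that, generically, this can be arranged for only $O(K)$ groups. We then build instances in which the other groups hold back one slow variable.

### 4.1. Few groups reach a kink

A *kink* is a point of $\mathbb R^n$ where $\|\cdot\|_\infty$ is not differentiable. Let $\varphi:\mathbb R^2\to\mathbb R$ be real-analytic. Consider matrices $x^k\in\mathbb R^{m\times n}$, with rows $x_i^k$, that satisfy

$$x_{ij}^{k+1}=x_{ij}^k-\tau_k\bigl(s_{ij}^k+\varphi(b^k,x_{ij}^k)\bigr),\qquad s_i^k\in\partial\|x_i^k\|_\infty. \tag{4.1}$$

Call $\zeta=(\tau_k,b^k)_{k<K}\in\mathbb R^{2K}$ *admissible* if none of the maps $v\mapsto v-\tau_k\varphi(b^k,v)$ is constant.

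**Lemma 4.1.** *For almost every $x^0$, the following holds simultaneously for all admissible $\zeta$ and all choices of subgradients: at most $2K$ rows visit a kink before time $K$.*

*Proof.* Suppose row $i$ first visits a kink at time $k<K$. Its earlier subgradients are signed coordinate vectors, so they follow one of finitely many patterns. For a fixed pattern, $x_{ij}^k=X_j(x_{ij}^0,\zeta)$ with $X_j$ analytic. For admissible $\zeta$, the map $X_j(\cdot,\zeta)$ is a composition of nonconstant analytic maps, and hence is nonconstant.

At a kink, either $n=1$ and $X_1=0$, or $X_j=\pm X_{j'}$ for some $j\ne j'$. In both cases we obtain an analytic equation $H(x_i^0,\zeta)=0$ whose zero has finite order $l\ge1$ in some variable $x_{ij}^0$. Apply the implicit function theorem to the $(l-1)$st derivative of $H$ in that variable. It follows that all such pairs $(x_i^0,\zeta)$ lie on countably many smooth graphs. Each graph expresses one entry of row $i$ through its other entries and $\zeta$.

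If $2K+1$ rows visit kinks, then $x^0$ therefore lies in one of countably many smooth images of open sets of dimension $mn-(2K+1)+2K=mn-1$. Their union has measure zero. □

### 4.2. Logistic losses

Let $n=1$ or $n=4r$ for an integer $r\ge1$, and put $m=40K$. Set $\kappa=0$ if $n=1$, and $\kappa=\frac12$ otherwise. Define

$$\ell(v)=\log(1+e^v)-\frac v{640},\qquad\sigma(v)=\frac1{1+e^{-v}}.$$

Thus $\ell$ is the average logistic loss of 640 identical inputs, one of which has a positive label. Its minimizer is $b^*=-\log639\in(-7,-6)$. For $\Lambda\ge8$, let

$$F(b,x)=\frac1{mn}\sum_{i,j}\bigl[\ell(b+x_{ij})+\ell(b-x_{ij})\bigr]+\frac\Lambda m\sum_i\Bigl(\|x_i\|_\infty-\frac\kappa n\sum_jx_{ij}\Bigr).$$

Write $Q(x)=\frac1m\sum_i\|x_i\|_\infty$. By convexity of $\ell$, the minimizer of $F$ is $(b^*,0)$, and

$$F(b,x)-F^*\ge2\bigl(\ell(b)-\ell(b^*)\bigr)+\tfrac\Lambda2Q(x). \tag{4.2}$$

To match the constants $M,G,D$, put

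$$\alpha=\frac{\mathcal E_n(K)}{256},\qquad\delta=\max\left\{\sqrt{\frac\alpha{nM}},\ \frac{8\alpha}G\right\},\qquad\Lambda=\frac{G\delta}\alpha.$$

Our instance, with bias $w_0$, is

$$\Phi(w)=\alpha F(b,x),\qquad w_0=\frac D4\,b,\qquad w_{ij}=\frac\delta{\sqrt m}\,x_{ij}. \tag{4.3}$$

For $n=1$, up to scaling the objective and all variables, this is $\ell_1$-regularized logistic regression with a bias. It is the group logistic problem of [12] with singleton groups.

Put $\tau_k=t_k\alpha\Lambda/\delta^2$. A run on (4.3) satisfies (4.1) with

$$\varphi(b,v)=-\frac\kappa n+\frac{\sigma(b+v)-\sigma(b-v)}{\Lambda n}.$$

Since $\varphi$ is bounded, every $\zeta$ is admissible. The bias evolves by

$$b^{k+1}=b^k+\nu\tau_k\Bigl(\frac1{320}-f^k\Bigr),\qquad\nu=\frac{16\delta\alpha}{GD^2}, \tag{4.4}$$

where $f^k$ is the average over $i$ of

$$f_i^k=\frac1n\sum_j\bigl[\sigma(b^k+x_{ij}^k)+\sigma(b^k-x_{ij}^k)\bigr]\in(0,2).$$

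By (1.3), the two possible values of $\delta$ give $\nu\le1/(256K)$ and $\nu\le1/(512K)$, respectively. In either case,

$$\nu K\le\tfrac1{256}. \tag{4.5}$$

The bias can rise only while $f^k$ is small, which requires most entries of $x^k$ to be small. Long steps destroy this property. To make this precise, define a potential on rows $z\in\mathbb R^n$ by

$$J(z)=|z|\quad(n=1),\qquad J(z)=\sum_{l=r+1}^{3r}z_{(l)}\quad(n=4r),$$

where $z_{(1)}\le\dots\le z_{(n)}$ are the sorted entries. Put $B_k=\max\{-b^k,0\}$.

**Lemma 4.2.** *Every row satisfies $J(x_i^{k+1})-J(x_i^k)\ge-\frac98\tau_k$. If $x_i^k$ is not a kink and $f_i^k<\frac18$, then*

$$J(x_i^{k+1})-J(x_i^k)\ge\tfrac18\tau_k-2B_k.$$

*Proof.* Write $z,z'$ for the row before and after the step, and drop the other indices. An entry with $|z_j|\ge-b$ contributes at least $1/(2n)$ to $f_i$.

For $n=1$, the step has length at most $9\tau/8$, which gives the first claim. Under the extra hypotheses, $0<|z|<B$ and the step has length at least $7\tau/8$. Hence $|z'|-|z|\ge7\tau/8-2B$.

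For $n=4r$, the function $J$ is $1$-Lipschitz in the $\ell_1$ norm, and $J(z+c\mathbf1)=J(z)+cn/2$. The two terms of $\varphi$ therefore give

$$J(z')\ge J(z-\tau s)+\tau/4-\tau/8.$$

Since $\|s\|_1\le1$, the first claim follows. Away from kinks, $z-\tau s$ differs from $z$ in at most one entry, so its $l$th smallest entry is at least $z_{(l-1)}$. Thus

$$J(z-\tau s)\ge J(z)-(z_{(3r)}-z_{(r)}).$$

If $f_i<\frac18$, fewer than $r$ entries satisfy $|z_j|\ge-b$. Then $-B<z_{(r)}\le z_{(3r)}<B$, which gives the second claim. □

**Theorem 4.3** (All step-sizes)**.** *Let $n\le K$ be $1$ or a multiple of $4$, and let $K\ge\sqrt n\,G/(MD)$. Then (4.3) is an instance of (1.1) with $q=\infty$ and constants $M,G$. For almost every $w^0$ in a nonempty open set within distance $D$ of $w^*$, every run satisfies*

$$\min_{k\le K}\Phi(w^k)-\Phi^*\ge c\,\mathcal E_n(K),$$

*where $c>0$ is an absolute constant.*

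*Proof.* The regularization weight is $\lambda=\alpha\Lambda/(\delta\sqrt m)=G/\sqrt m$. Since $\ell''\le\frac14$, the Hessian of the loss has norm at most $\max\{8\alpha/D^2,\ \alpha/(2n\delta^2)\}$. This is at most $M$, by the choice of $\delta$ and because the hypothesis on $K$ gives $\mathcal E_n(K)\le MD^2$.

Take starting points with $b^*-3<b^0<b^*-2$ and $|x_{ij}^0|<\eta$. Here $\eta\le1/\Lambda$ is small enough that $\|w^0-w^*\|\le D$. Discard the null set of Lemma 4.1.

At each time $k<K$, at most $1/20$ of the rows are then at a kink. By Lemma 4.2, the quantity $J(x_i^{k+1})-J(x_i^k)+10\tau_kf_i^k$ is at least $-9\tau_k/8$ on those rows. On all other rows it is at least $\tau_k/8-2B_k$, whether or not $f_i^k<\frac18$. Writing $J^k$ for the average of $J(x_i^k)$, we obtain

$$J^{k+1}-J^k+10\tau_kf^k\ge\frac{\tau_k}{16}-2B_k.$$

Substitution in (4.4) gives

$$b^{k+1}-b^k\le\nu\left(\frac{J^{k+1}-J^k}{10}+\frac{B_k}5-\frac{\tau_k}{320}\right).$$

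Fix $k\le K$ and put $T=\sum_{l<k}\tau_l$. By (4.4), $B_l\le10+2\nu T$ for $l<k$. Summing, we find

$$b^k-b^0\le\frac{\nu(J^k-J^0)}{10}+2\nu K+\nu T\left(\frac{2\nu K}5-\frac1{320}\right).$$

The last term is nonpositive by (4.5), however long the steps are. Also $|J^l|\le nQ(x^l)$ and $n\le K$. Therefore

$$b^k-b^0\le\frac{Q(x^k)+Q(x^0)}{2560}+\frac1{128}.$$

Consequently, either $Q(x^k)>1$ or $b^k<b^*-1$. By (4.2),

$$\Phi(w^k)-\Phi^*\ge\alpha\min\bigl\{4,\ 2(\ell(b^*-1)-\ell(b^*))\bigr\}.\qquad\square$$

For $n=1$, the initial sublevel set of this instance has radius $O(D)$. Indeed, $F-F^*=O(1)$ on that set, so (4.2) gives $|b-b^*|=O(1)$ and $\sum_{i\ge1}|w_i|=O(\alpha\sqrt m/G)=O(D)$. The proof of [12, Theorem 3.5] asserts an error of order $\xi^2/K$ after $K$ reference iterations, where $\xi$ bounds their distance from $w^*$. With the algorithm's parameters fixed, no such bound can hold for the monotonic phase alone.

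**Corollary 4.4** (Optimal rate)**.** *Put $\bar n=1$ if $q=2$, and $\bar n=n$ if $q=\infty$. Let*

$$K\ge\max\bigl\{(MD/G)^2,\ \sqrt{\bar n}\,G/(MD)\bigr\}.$$

*Over instances of (1.1) with any number of groups, the optimal worst-case value of $\min_{k\le K}\Phi(w^k)-\Phi^*$ is $\Theta(\mathcal E_{\bar n}(K))$, with absolute constants. This holds whether the step-sizes are fixed in advance or chosen separately for each instance.*

*Proof.* For such $K$, Proposition 3.2 and (3.6) give an error of the order of the first term in $\mathcal E_{\bar n}(K)$.

The second term is the classical bound, whose proof we recall. Since $-\nabla L(w^*)\in\partial R(w^*)$, smoothness gives $\|\nabla L(w)-\nabla L(w^*)\|^2\le2M(\Phi(w)-\Phi^*)$. Hence $\|\nabla L(w)+s\|^2\le4M(\Phi(w)-\Phi^*)+8G^2$. With the constant step $t=D/(4G\sqrt K)\le1/(4M)$, we get

$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-t\bigl(\Phi(w^k)-\Phi^*\bigr)+8G^2t^2.$$

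Summing shows that some iterate has error at most $6GD/\sqrt K$.

For the lower bound, singleton groups serve for both values of $q$. If $\bar n>K$, the hypothesis gives $M\ge G/(D\sqrt K)$, so $\mathcal E_{\bar n}(K)=\mathcal E_K(K)$. It remains to apply Theorem 4.3 with a permitted group size between $\frac13\min\{\bar n,K\}$ and $\min\{\bar n,K\}$. □

### 4.3. Least squares

The preceding construction uses the varying curvature of the logistic loss. With a quadratic loss, asymmetric oscillation has a similar effect, provided that the step-sizes do not drop abruptly.

**Theorem 4.5** (Lasso)**.** *Let $0<\gamma\le1$ and $K\ge1$. There is a problem $\Phi(w)=\frac12\|Xw-y\|^2+\lambda\|w\|_1$ in $4K+1$ variables, with $M=2$ and $G=1$, that has the following property. For almost every $w^0$ in a nonempty open set within distance $5$ of $w^*$, every run whose steps $t_0,\dots,t_{K-1}$ satisfy $t_k\le1/M$ and $t_{k+1}\ge\gamma t_k$ obeys*

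$$\min_{k\le K}\Phi(w^k)-\Phi^*\ge\frac12\Bigl(\frac\gamma{240}\Bigr)^2K^{-2/3}.$$

The schedule (3.5) meets these conditions for $\gamma\le\frac13$, so the exponent is optimal for that class of schedules.

*Proof.* Put $m=4K$, $\beta=\gamma/24$, $\omega=\beta/(10K^{1/3})$ and $\lambda=(1+\beta)/(2\sqrt m)$. In the variables $h=\omega w_0-1$ and $x_i=\sqrt m\,w_i$, define

$$\Phi(w)=\frac{h^2}2+\frac1m\sum_{i=1}^m\Bigl[\frac{(x_i-h)^2}2+\max\{\beta x_i,-x_i\}\Bigr]+\lambda(|w_0|-w_0).$$

The function $\Phi-\lambda\|\cdot\|_1$ is quadratic, with a positive definite Hessian of norm at most $1+2\omega^2\le2$. It is therefore a least-squares loss up to an additive constant. Moreover, $\lambda\sqrt{m+1}\le1$. The minimizer is $(h,x)=(0,0)$, and $\Phi-\Phi^*\ge h^2/2$.

Start with $3\omega<h^0<4\omega$ and $0<x_i^0<1$, so that $\|w^0-w^*\|<5$. While $h>-1$, a step of size $t$ gives

$$x_i'=x_i-t(x_i-h+g_i),\qquad h'=h+\omega^2t(\bar x-2h). \tag{4.6}$$

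Here $\bar x$ is the mean of the $x_i$. The number $g_i\in[-1,\beta]$ equals $\beta$ if $x_i>0$, and $-1$ if $x_i<0$. The first recursion has the form (4.1), with $n=1$, $b=h$, $\tau=t(1+\beta)/2$ and affine $\varphi$. It is admissible because $t\le\frac12$. By Lemma 4.1, we may assume that at least half of the $x_i^k$ are nonzero at every time $k<K$.

It suffices to prove that $h^k>\omega$ for all $k\le K$. Suppose instead that $k_1\le K$ is the first time at which this fails.

By induction, $h^k\le1$ and $-\beta\le x_i^k\le2$ for $k\le k_1$. Indeed, $x_i'$ is a convex combination of $x_i$ and $h-g_i$, while $h'$ is a convex combination of $h$ and $\bar x/2$. In particular, $|h'-h|\le2\omega^2$. Let $k_0<k_1$ be the last time with $h^{k_0}\ge3\omega$. Then $\omega<h^k\le4\omega\le\beta/2$ for $k_0\le k<k_1$.

Next, we show by induction that $x_i^k\ge-t_k/24$ for $k<k_1$. If $x_i^{k-1}\ge0$, then $x_i^k\ge-\beta t_{k-1}\ge-t_k/24$. If $x_i^{k-1}<0$, then $x_i^k\ge x_i^{k-1}+t_{k-1}\ge0$.

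Now fix $k_0\le k<k_1$, and write $a_i=x_i-h+g_i$. We have the identity

$$tx_i-\frac{x_i^2-(x_i')^2}6=tx_i\Bigl(1-\frac{a_i}3\Bigr)+\frac{t^2a_i^2}6.$$

We bound its right side in three cases:

- If $x_i>0$, then $\beta/2\le a_i\le3$, and it is at least $\beta^2t^2/24$.
- If $x_i<0$, then $-3\le a_i\le-1$ and $|x_i|\le t/24$, and it is at least $t^2/12$.
- If $x_i=0$, it is nonnegative.

Let $W=\frac1{6m}\sum_ix_i^2\in[0,\frac23]$. Averaging over $i$ gives $t\bar x\ge W-W'+\beta^2t^2/48$. By (4.6),

$$h'-h\ge\omega^2\Bigl(W-W'+\frac{\beta^2t^2}{48}-8\omega t\Bigr)\ge\omega^2(W-W')-\frac{768\,\omega^4}{\beta^2}.$$

Summing from $k_0$ to $k_1-1$ and using $K\omega^3=\beta^3/1000$, we obtain

$$h^{k_1}-h^{k_0}\ge-\omega^2-\beta\omega>-2\omega.$$

This contradicts $h^{k_0}\ge3\omega$ and $h^{k_1}\le\omega$. □

## 5. Conclusions and Future Work

We determined the optimal worst-case rate of subgradient steps for smooth convex losses with mixed-norm regularizers. For $\ell_1$ and $\ell_{1,2}$, a quadratically decaying schedule attains $K^{-2/3}$ at the last iterate, and no nonnegative step-sizes improve this exponent. For $\ell_{1,\infty}$, the error grows as $n^{1/3}$ until it meets the classical bound. A safeguard that is to guarantee $K^{-1}$ by itself must therefore do more than move along the current subgradient.

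Several questions remain. For least squares, we have not settled whether step-sizes outside the conditions of Theorem 4.5 can beat the exponent $2/3$, nor the sharp dependence on $n$ for the multi-task lasso. Theorem 3.4 uses only that $R$ is a support function with a dead zone. Finding small dead zones for tree-structured and overlapping norms would extend it to those regularizers.

## References

[1] Adler, R., Kitchens, B., Martens, M., Pugh, C., Shub, M., and Tresser, C. Convex dynamics and applications. *Ergodic Theory Dynam. Systems*, 25, 2005.

[2] Apkarian, P., Noll, D., and Ravanbod, L. Nonsmooth bundle trust-region algorithm with applications to robust stability. *Set-Valued Var. Anal.*, 24, 2016.

[3] Asl, A. and Overton, M. L. Analysis of the gradient method with an Armijo–Wolfe line search on a class of nonsmooth convex functions. arXiv:1711.08517.

[4] Bach, F., Jenatton, R., Mairal, J., and Obozinski, G. Optimization with sparsity-inducing penalties. *Found. Trends Mach. Learn.*, 4, 2012.

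[5] Beck, A. and Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2, 2009.

[6] Chen, Z., Milzarek, A., and Wen, Z. A trust-region method for nonsmooth nonconvex optimization. arXiv:2002.08513.

[7] Davis, D., Drusvyatskiy, D., and Jiang, L. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832.

[8] Devolder, O., Glineur, F., and Nesterov, Y. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 146, 2014.

[9] Dietz, P. and Sleator, D. Two algorithms for maintaining order in a list. In *STOC*, 1987.

[10] Glasgow, M., Yuan, H., and Ma, T. Sharp bounds for federated averaging (local SGD) and continuous perspective. In *AISTATS*, 2022.

[11] Johnstone, P. R. and Moulin, P. Faster subgradient methods for functions with Hölderian growth. *Math. Program.*, 180, 2020.

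[12] Kim, D., Sra, S., and Dhillon, I. A scalable trust-region algorithm with application to mixed-norm regression. In *ICML*, 2010.

[13] Nemirovsky, A. S. and Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] Scagliotti, A. and Colli Franzone, P. A subgradient method with constant step-size for $\ell_1$-composite optimization. arXiv:2302.12105.

[15] Wolfe, P. A method of conjugate subgradients for minimizing nondifferentiable functions. *Math. Program. Study*, 3, 1975.

[16] Yang, T. and Lin, Q. RSG: Beating subgradient method without smoothness and strong convexity. *JMLR*, 19, 2018.

[17] Yin, W., Osher, S., Goldfarb, D., and Darbon, J. Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing. *SIAM J. Imaging Sci.*, 1, 2008.

[18] Zamani, M. and Glineur, F. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.
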